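\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\thh}{\widehat\theta}
\newcommand{\bhat}{\widehat b}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt,topsep=4pt}
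\allowdisplaybreaks[1]
\title[Self-Tuning without a Positive Real Condition]{High-Order Least-Squares Self-Tuning Regulation in Colored Noise without a Positive Real Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We analyze the {\AA}str{\"o}m--Wittenmark regulator on a minimum-phase ARMAX plant with unit delay, unknown input gain and an arbitrary stable noise polynomial. The regulator fits $k$ output lags and $k$ input lags by ordinary least squares (LS) and sets the predicted output to zero. We assume sub-Gaussian martingale noise of constant conditional variance and nonvanishing gain estimates. For every fixed $k$ above a plant-dependent threshold, we prove that with probability at least $1-e^{-ck}$ the closed loop is stable on the infinite horizon, attains exactly the minimum variance and has logarithmic regret. Hence, almost surely, the regulators of all sufficiently large orders self-tune. No positive real condition, coprimeness, probing signal, projection or knowledge of the sign of the gain is needed. On the same event, and up to errors exponentially small in $k$, we determine the constant in the logarithm law and show that the regulator identifies the first $\sqrt k$ coefficients of the optimal predictor, including the input gain. The proof uses a lattice identity to control bursts by the information about the gain, and it bounds this information from below by evaluating the control and normal equations inside the unit disc.
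\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
The self-tuning regulator (STR) of {\AA}str{\"o}m and Wittenmark~\cite{AW73} was designed for plants with colored noise. It regresses the output on past inputs and outputs by ordinary least squares (LS), as if the noise were white, and applies certainty-equivalent (CE) control. The estimates are biased. Nevertheless, if they converge and the model has enough lags, the limiting control law is the minimum variance law~\cite{AW73}. This is the self-tuning property. The convergence on which it rests has to be proved separately.

The plant in this paper is the scalar ARMAX system
\begin{equation}\label{eq:plant}
 A(z)y_{n+1}=B(z)u_n+C(z)w_{n+1},\qquad n\ge0,
\end{equation}
with output $y_n$, input $u_n$ and innovation $w_n$. The polynomials $A$, $B$, $C$ in the backward shift $z$ are unknown and satisfy $A(0)=C(0)=1$. Neither the size nor the sign of the input gain $b_1\triangleq B(0)\ne0$ is known.

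For $C\ne1$, the classical convergence theory requires positive realness. Ljung~\cite{Ljung77} analyzed the differential equation associated with the STR under the condition $\operatorname{Re}(1/C)>1/2$ on the unit circle, with boundedness of the signals as a hypothesis. Goodwin, Ramadge and Caines~\cite{GRC81} proved stability and optimality for a stochastic gradient regulator under a positive real condition on $C$, and Becker, Kumar and Wei~\cite{BKW85} described the limit of its estimates. Guo and Chen~\cite{GC91} treated extended LS under Ljung's condition, with a known gain or a modified gain estimate. Praly, Lin and Kumar~\cite{PLK89} obtained stability without positive realness for a modified algorithm, but retained such a condition for optimality. When positive realness fails, recursions of this type can fail to converge~\cite{LSG75}, and the STR of minimal order can be locally unstable at the optimal control law~\cite[Chapter~6]{AW95}.

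For $C=1$, the unmodified regulator with unknown gain was studied by Kumar~\cite{Kumar90} and Guo~\cite{Guo95}. Recently Liu~\cite{Liu26} proved that it is almost surely stable and optimal when $A-1$ and $B$ are coprime and the model is not overparameterized. He also found that the regulator's own errors supply information of order $\log n$ about the gain, which ideal minimum variance data leave undetermined.

The idea of weakening positive real conditions by adding lags goes back to Shah and Franklin~\cite{SF82} and Moore~\cite{Moore82}. Guo and Huang~\cite{GH89} used increasing lags to identify ARMAX models without such a condition. In linear quadratic Gaussian control, Lale et al.~\cite{Lale20} use a truncated predictor whose length depends on the horizon, after an initial period of excitation. These results do not cover the unmodified STR of fixed order.

Three difficulties arise for this regulator. First, a model of fixed order is misspecified for all time, so the usual LS energy bound acquires an extra term. Second, the extra lags destroy identifiability: about $k$ parameter directions are unexcited under the optimal law, compared with one in~\cite{Liu26}. Third, a gain estimate near zero produces a burst of arbitrary size, and the burst enlarges the extra term. Does the STR self-tune on every minimum-phase plant with stable $C$ once its order is large enough?

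We prove that it does, outside an event whose probability is exponentially small in the order $k$, for sub-Gaussian noise and nonvanishing gain estimates. The order stays fixed while the horizon is infinite. Although the model is approximate, the limiting variance is exactly optimal and the regret is $O(\log n)$. Up to exponentially small errors, we also obtain the regret constant and identification of the leading predictor coefficients. To our knowledge, no earlier optimality theorem for the unmodified STR in colored noise dispenses with both positive realness and a hypothesis on the closed-loop signals.

The proof has two main parts. A determinant identity from LS lattice filtering~\cite{LMF81,CK84} shows that, at large times, a regressor can have large leverage only if the information $J_n$ about the gain has just grown by a comparable factor. Thus bursts increase $J_n$, with losses that are polynomial in $k$ and hence dominated by the exponential accuracy of the model. When there is no large burst, we need a lower bound on $J_n$. The idea of seeking such a bound is Liu's~\cite[Lemma~4.3]{Liu26}, but his argument uses identifiability. We instead correlate the data with geometric averages of the noise. This reduces the control and normal equations to one scalar relation at each point of a circle inside the unit disc, and Jensen's inequality combines these relations.

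Section~\ref{sec:model} formulates the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:ls} and~\ref{sec:information} develop the two parts just described. Section~\ref{sec:stability} proves stability and optimality, and Section~\ref{sec:law} proves the logarithm law and the identification result. The appendices contain the probability estimates and the treatment of nonzero initial states.

\subsection{Notation}
We use Euclidean norms, $\norm v_H^2\triangleq v^THv$, and the semidefinite order $\preceq$. For a power series $H$, let $[H]_i$ be the coefficient of $z^i$, let $\norm H_1$ and $\norm H_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients, and put $\norm H_*\triangleq\sum_i(1+i)|[H]_i|$. The norm $\norm\cdot_*$ is submultiplicative. The sequence $v$ filtered by $H(z)$ is denoted by $Hv$. Sums over $j<t$ start at $j=0$, and $\mathcal D\triangleq\{0,1,2,4,8,\ldots\}$.

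The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. They depend only on the quantities $A,B,C,\sigma,\bar\sigma,p_0,K_0$ of Section~\ref{sec:model}. In particular, they do not depend on $k$, on time or on the sample path. Outside Section~\ref{sec:information}, the symbols $O$ and $o$ refer to $n\to\infty$ with $k$ and the sample path fixed.

\section{Problem Formulation}\label{sec:model}
\subsection{Model and regulator}
All signals in~\eqref{eq:plant} vanish at times $n\le0$. Appendix~\ref{app:initial} allows any fixed initial state of the plant. The regulator of order $k$ uses the regressor
\[
 \ph_n\triangleq(y_n,\ldots,y_{n-k+1},u_n,\ldots,u_{n-k+1})^T\in\R^{2k}
\]
and consists of the LS recursion and the CE equation
\begin{gather}
 \thh_{n+1}=\thh_n+P_{n+1}\ph_n(y_{n+1}-\thh_n^T\ph_n),\qquad
 P_{n+1}^{-1}=P_n^{-1}+\ph_n\ph_n^T,\label{eq:rls}\\
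 \thh_n^T\ph_n=0.\label{eq:ce}
\end{gather}
Fix arbitrary $p_0,K_0>0$. We take $P_0=p_0I$ and any deterministic $\thh_0$ with $\norm{\thh_0}^2\le K_0k$. The initial control law need not be stabilizing.

We identify $\vt\in\R^{2k}$ with the pair $(S,T)$ of polynomials of degree less than $k$ whose coefficients are its first and last $k$ entries, so that $\vt^T\ph_n=(Sy)_n+(Tu)_n$. Write $\thh_n=(\widehat S_n,\widehat T_n)$. The gain estimate is $\bhat_{1,n}\triangleq\widehat T_n(0)$, and~\eqref{eq:ce} determines $u_n$ when $\bhat_{1,n}\ne0$.

\subsection{Assumptions}
Let $\F_n\triangleq\sigma(w_1,\ldots,w_n)$.
\begin{assumption}\label{ass:noise}
There are $\sigma,\bar\sigma>0$ such that, almost surely, for all $n\ge0$ and $\lambda\in\R$,
\[
 \E[w_{n+1}\mid\F_n]=0,\qquad \E[w_{n+1}^2\mid\F_n]=\sigma^2,\qquad
 \E[e^{\lambda w_{n+1}}\mid\F_n]\le e^{\lambda^2\bar\sigma^2/2}.
\]
\end{assumption}
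\begin{assumption}\label{ass:plant}
Neither $B$ nor $C$ vanishes in $|z|\le1$.
\end{assumption}
Nothing is assumed about the zeros of $A$ or about common factors. As in~\cite{Guo95,Liu26}, the recursion is required to be well defined:
\begin{equation}\label{eq:well-defined}
 \bhat_{1,n}\ne0\quad\text{for all }n\ge0,\text{ almost surely}.
\end{equation}
This is automatic if $\bhat_{1,0}\ne0$ and the conditional laws of the noise have no atoms, as for Gaussian noise. Indeed, $\bhat_{1,n+1}-\bhat_{1,n}$ is an $\F_n$-measurable multiple of $y_{n+1}$, so at most one value of $w_{n+1}$ makes a nonzero estimate vanish; compare~\cite[Appendix~B]{Liu26}.

\subsection{Control and identification objectives}
Define the residual and the regret by
\[
 \eps_n\triangleq y_{n+1}-w_{n+1},\qquad R_n\triangleq1+\sum_{j<n}\eps_j^2,
\]
where the term $1$ is included for convenience. With $G\triangleq(C-A)/z$, the plant equation becomes
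\begin{equation}\label{eq:predictor}
 C\eps=Gy+Bu.
\end{equation}
Thus $\eps_n$ is $\F_n$-measurable and $\E[y_{n+1}^2\mid\F_n]=\sigma^2+\eps_n^2$. The optimal predictor of $y_{n+1}$ is given by the pair of power series $(G/C,B/C)$, and the minimum variance law is $u=-(G/B)y$. The closed loop is called stable and optimal if
\begin{equation}\label{eq:objectives}
 \sum_{j<n}(y_j^2+u_j^2)=O(n),\qquad \frac1n\sum_{j<n}y_j^2\longrightarrow\sigma^2.
\end{equation}
The regulator self-tunes if, in addition, each Taylor coefficient of $\widehat S_n/\widehat T_n$ converges to that of $G/B$. The identification problem is to compare $(\widehat S_n,\widehat T_n)$ itself with $(G/C,B/C)$.

\section{Main Results}\label{sec:main}
\subsection{Stability, optimality and self-tuning}
\begin{theorem}\label{thm:basic}
Under Assumptions~\ref{ass:noise}--\ref{ass:plant}, there are $k_0$ and $c>0$, depending only on $A,B,C,\sigma,\bar\sigma,p_0,K_0$, with the following property. If $k\ge k_0$ and~\eqref{eq:well-defined} holds, then there is an event $\G_k$ with $\Prob(\G_k)\ge1-e^{-ck}$ on which the regulator \eqref{eq:rls}--\eqref{eq:ce} satisfies~\eqref{eq:objectives},
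\[
 R_n=O(\log n),
\]
and, for every $i\ge0$,
\begin{equation}\label{eq:tuning}
 \big[\widehat S_n/\widehat T_n-G/B\big]_i=O\big(n^{-1/2}(\log n)^{1+i/2}\big).
\end{equation}
\end{theorem}
The proof occupies Sections~\ref{sec:ls}--\ref{sec:stability}. The Borel--Cantelli lemma gives an almost sure form.

\begin{corollary}\label{cor:as}
Let Assumptions~\ref{ass:noise}--\ref{ass:plant} hold, let the closed loops of all orders be driven by the same noise, and suppose that each satisfies~\eqref{eq:well-defined}. Then, almost surely, for all but finitely many $k$ the regulator of order $k$ is stable, optimal and self-tuning, with $R_n=O(\log n)$.
\end{corollary}

\begin{remark}
The plant with $A=1-1.6z+0.75z^2$, $B=1+z+0.9z^2$ and $C=1+1.5z+0.75z^2$ is the standard example of local instability of the STR of minimal order~\cite[Chapter~6]{AW95}. Since $\operatorname{Re}C(e^{2\pi\mathrm i/3})=-1/8$, it violates the positive real conditions of~\cite{Ljung77,GRC81,GC91}. It satisfies Assumption~\ref{ass:plant}.
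\end{remark}

\begin{remark}
For a fixed order we do not prove that the conclusions hold with probability one. The threshold $k_0$ depends on the plant, and we have not tried to make it small. Our results concern regulation with sub-Gaussian noise, so they do not contain the white noise tracking theorems of~\cite{Liu26}.
\end{remark}

\subsection{Logarithm law and identification}
Write $G/B=G'/B'$ in lowest terms and put $r\triangleq\max\{\deg G',\deg B'\}$, with $r=0$ if $G=0$. This is the order of the minimum variance law. The constants and the event in Theorem~\ref{thm:basic} can be chosen so that the next two theorems also hold.

\begin{theorem}\label{thm:law}
Under the conditions of Theorem~\ref{thm:basic}, on $\G_k$,
\[
 \limsup_{n\to\infty}\left|\frac{R_n}{\log n}-(k+r)\sigma^2\right|\le e^{-ck}.
\]
\end{theorem}

\begin{theorem}\label{thm:identification}
Under the conditions of Theorem~\ref{thm:basic}, on $\G_k$,
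\[
 \limsup_{n\to\infty}\ \max_{0\le i\le\sqrt k}
 \Big(\big|[\widehat S_n-G/C]_i\big|+\big|[\widehat T_n-B/C]_i\big|\Big)\le e^{-ck}.
\]
In particular, $\limsup_n|\bhat_{1,n}-b_1|\le e^{-ck}$.
\end{theorem}
Both theorems are proved in Section~\ref{sec:law}.

\begin{remark}
Of the $2k$ parameter directions, $k+r$ are excited under the optimal law, and only these contribute to the constant in Theorem~\ref{thm:law}. The same count gives the constant in~\cite[Corollary~3.9]{Liu26} for white noise and minimal order. The other $k-r$ directions are the polynomial multiples of $(G',B')$, among which ideal closed-loop data cannot distinguish. Theorem~\ref{thm:identification} shows that the adaptive loop does distinguish their leading coefficients.
\end{remark}

\section{Least-Squares Estimates and the Lattice Identity}\label{sec:ls}
From now on the hypotheses of Theorem~\ref{thm:basic} hold and $k$ is sufficiently large. Multiplying $y$, $u$ and $w$ by $\sqrt{p_0}$ reduces the problem to $P_0=I$ without changing the estimates. Put
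\[
 M_t\triangleq P_t^{-1}=I+\sum_{j<t}\ph_j\ph_j^T,\qquad h_t\triangleq\ph_t^TP_t\ph_t,\qquad
 D_t\triangleq\sum_{j<t}\frac{\eps_j^2}{1+h_j}.
\]
We call $h_t$ the leverage. Recall that $1+h_t=\det M_{t+1}/\det M_t$ and $h_t/(1+h_t)\le\log(1+h_t)$.

\subsection{Regressor decomposition and comparison parameters}
We have $y_t=w_t+\eps_{t-1}$ and, by~\eqref{eq:predictor}, $Bu=A\eps-Gw$. Hence, for $\vt=(S,T)$,
\begin{equation}\label{eq:decomposition}
 \vt^T\ph_t=(W_\vt\eps)_t+(N_\vt w)_t,\qquad
 W_\vt\triangleq zS+TA/B,\quad N_\vt\triangleq S-TG/B.
\end{equation}
The coefficients of $1/B$ decay exponentially, and $BN_\vt$ is a polynomial of degree at most $k+K$. Therefore
\begin{equation}\label{eq:filter-norms}
 \begin{gathered}
 \norm{W_\vt}_2+\norm{N_\vt}_2\le K\norm\vt,\qquad \norm{W_\vt}_1\le K\sqrt k\norm\vt,\\
 \norm{W_\vt}_*\le Kk^{3/2}\norm\vt,\qquad \norm{N_\vt}_*\le Kk^{3/2}\norm{N_\vt}_2.
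 \end{gathered}
\end{equation}
Define the deterministic matrix $\Omega\succeq0$ by $\vt^T\Omega\vt=\norm{N_\vt}_2^2$. Then $\Omega\preceq KI$. The kernel of $\Omega$ consists of the polynomial multiples of $(G',B')$, so $\operatorname{rank}\Omega=k+r$.

Let $F$ be the Taylor polynomial of $1/C$ of degree $k-1-\max\{\deg A,\deg B,\deg C\}$, and let $E\triangleq1-FC$. By Assumption~\ref{ass:plant}, there is a constant $a_0\in(0,1]$ such that
\[
 E(0)=0,\qquad \norm E_1\le\kappa\triangleq e^{-a_0k},\qquad\norm F_1\le K.
\]
We compare $\thh_t$ with the two vectors
\[
 \theta\triangleq(FG,FB),\qquad \theta^o\triangleq\big((1-FA)/z,\,FB\big).
\]
Both have norm at most $K$ and gain entry $b_1$. Moreover $W_\theta=1-E$ and $N_\theta=0$. Multiplication of~\eqref{eq:predictor} and~\eqref{eq:plant} by $F$ gives
\begin{equation}\label{eq:regressions}
 y_{t+1}=\theta^T\ph_t+w_{t+1}+(E\eps)_t=(\theta^o)^T\ph_t+w_{t+1}-(Ew)_{t+1}.
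\end{equation}
The first model error vanishes under the optimal law, which makes exact optimality possible. The second does not depend on the input, which makes it useful during bursts.

For $\vt\in\{\theta,\theta^o\}$, let $e_t$ be the corresponding model error in~\eqref{eq:regressions}. It is $\F_t$-measurable. Put $V_t^\vt\triangleq\norm{\thh_t-\vt}_{M_t}^2$, and abbreviate $V_t\triangleq V_t^\theta$ and $V_t^o\triangleq V_t^{\theta^o}$. The standard LS energy identity and~\eqref{eq:ce} give
\begin{equation}\label{eq:energy}
 \begin{aligned}
 V_{t+1}^\vt-V_t^\vt&=(y_{t+1}-\vt^T\ph_t)^2-\frac{y_{t+1}^2}{1+h_t}\\
 &=e_t^2-\frac{\eps_t^2}{1+h_t}+2\Big(e_t-\frac{\eps_t}{1+h_t}\Big)w_{t+1}+\frac{h_tw_{t+1}^2}{1+h_t}.
 \end{aligned}
\end{equation}

\subsection{Energy estimates}
Write $L_t\triangleq k+\log(t+1)$. The following lemma is proved in Appendix~\ref{app:probability}.

\begin{lemma}\label{lem:noise}
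With probability at least $1-Kke^{-k}$, the following hold simultaneously. For all $t,i\ge0$ and $\lambda\in\mathcal D$,
\begin{gather}
 w_t^2\le KL_t,\qquad\Big|\sum_{j<t}w_jw_{j-i}-\sigma^2t\,\mathbf 1_{\{i=0\}}\Big|^2\le K(t+k)L_t,\label{eq:G1}\\
 \Big|\sum_{j<t}\eps_{j-i}w_{j+1}\Big|^2\le KR_t(L_t+\log R_t),\label{eq:G2}\\
 \Big\|\sum_{j<t}\ph_jw_{j+1}\Big\|^2_{(M_t+\lambda\Omega)^{-1}}
 \le K\Big(k+\log\log(\lambda+3)+\log\frac{\det(M_t+\lambda\Omega)}{\det(I+\lambda\Omega)}\Big).\label{eq:G3}
\end{gather}
For all $1\le t<t'$ such that $\eta\triangleq\sum_{t\le j<t'}\ph_j^TP_t\ph_j\le1$,
\begin{equation}\label{eq:G4}
 \Big\|\sum_{t\le j<t'}\ph_jw_{j+1}\Big\|_{P_t}^2\le K(\eta+k/t)L_t.
\end{equation}
For $\vt\in\{\theta,\theta^o\}$, $s\in\mathcal D$ and $t\ge s$,
\begin{equation}\label{eq:G5}
 V_t^\vt+D_t-D_s\le K\Big(V_s^\vt+\sum_{s\le j<t}\Big[e_j^2+\frac{h_j}{1+h_j}\Big]+k+\log\log(s+3)\Big).
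\end{equation}
\end{lemma}

We work on this event. By~\eqref{eq:G1},
\begin{equation}\label{eq:signal-energy}
 \frac{\sigma^2t}2-Kk\le\sum_{j<t}w_j^2\le K(t+k),\qquad
 \sum_{j\le t}y_j^2+\sum_{j<t}u_j^2\le K(t+k+R_t).
\end{equation}
Applying~\eqref{eq:G1} to each pair of lags also gives, for power series $H,H'$ with complex coefficients,
\begin{equation}\label{eq:covariance}
 \Big|\sum_{j<t}(Hw)_j(H'w)_j-\sigma^2t\sum_i[H]_i[H']_i\Big|\le K\norm H_*\norm{H'}_*\sqrt{(t+k)L_t}.
\end{equation}
Define $Q_t\triangleq\norm{\sum_{j<t}\ph_jw_{j+1}}_{P_t}^2$ and the nondecreasing sequences
\[
 \ell_t\triangleq k\log(t+k+R_t),\qquad x_t\triangleq k\log(kR_t)+\kappa^2R_t+\log\log(t+3).
\]
The point of $x_t$ is that it contains no term of order $\log t$.

\begin{lemma}\label{lem:ls}
\leavevmode
\begin{enumerate}
\item For all $t\ge0$, $\det M_t\le(K(t+k+R_t))^{2k}$, $Q_t\le K\ell_t$, and
\[
 V_t^o+D_t\le K\min\{t+k,\ \ell_t+\kappa^2t\},\qquad D_{t+1}\le K(\ell_t+\kappa^2R_t).
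\]
\item For $t\ge k^8$, $V_t\le Kx_t$ and
\begin{equation}\label{eq:matrix-comparison}
 (KkR_t)^{-1}(I+t\Omega)\preceq M_t\preceq KkR_t(I+t\Omega).
\end{equation}
\item For $s\in\mathcal D$ and $k^8\le s\le t\le2s$,
\[
 \log(\det M_t/\det M_s)\le Kk\log(kR_t),\qquad D_{t+1}-D_s\le Kx_t.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Hadamard's inequality and~\eqref{eq:signal-energy} bound the determinant, and~\eqref{eq:G3} with $\lambda=0$ bounds $Q_t$. For the other bounds use~\eqref{eq:G5} with $s=0$ and $V_0^\vt\le Kk$. For $\theta^o$ we have $\sum_{j<t}e_j^2\le K\kappa^2(t+k)$. For $\theta$ we have
\begin{equation}\label{eq:model-error}
 \sum_{j\le t}e_j^2\le\kappa^2R_t,
\end{equation}
where the term $j=t$ may be included because $E(0)=0$. The last term $h_t/(1+h_t)$ is at most one.

(ii) For $t\ge k^8$, \eqref{eq:filter-norms} and~\eqref{eq:covariance} show that $\sum_{j<t}(N_\vt w)_j^2$ is within a factor two of $\sigma^2t\,\vt^T\Omega\vt$. Also $\sum_{j<t}(W_\vt\eps)_j^2\le KkR_t\norm\vt^2$ and $\norm\vt\le\norm\vt_{M_t}$. Both inequalities in~\eqref{eq:matrix-comparison} now follow from~\eqref{eq:decomposition} and the triangle inequality.

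With $K$ as in~\eqref{eq:matrix-comparison}, let $\lambda$ be the largest element of $\mathcal D$ not exceeding $t/(KkR_t)$. Then $\lambda\Omega\preceq M_t$. Using $\Omega\preceq KI$ if $\lambda=0$, we get
\[
 M_t+\lambda\Omega\preceq2M_t\preceq K(kR_t)^2(I+\lambda\Omega).
\]
Hence $Q_t\le Kx_t$ by~\eqref{eq:G3}. The normal equation is
\[
 M_t(\thh_t-\theta)=\thh_0-\theta+\sum_{j<t}\ph_j(w_{j+1}+e_j),
\]
and $\norm{\sum_{j<t}\ph_je_j}_{P_t}^2\le\sum_{j<t}e_j^2$. Thus $V_t\le3(Kk+Q_t+\kappa^2R_t)\le Kx_t$.

(iii) By~\eqref{eq:matrix-comparison}, $M_t\preceq K(kR_t)^2M_s$, which gives the first bound. Insert it, (ii) and~\eqref{eq:model-error} into~\eqref{eq:G5} to obtain the second.
\end{proof}

\subsection{Leverage and gain information}
For $\vt=(S,T)$, define
\[
 J_t\triangleq\min\{\norm\vt_{M_t}^2:T(0)=1\},\qquad
 Y_t\triangleq\min\{\norm\vt_{M_t}^2:S(0)=1,\ T(0)=0\}.
\]
Both sequences are nondecreasing and at least one. The first measures information about the gain, since
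\begin{equation}\label{eq:gain-error}
 J_t(\bhat_{1,t}-b_1)^2\le\min\{V_t,V_t^o\}.
\end{equation}
The choices $\vt=(G,B)/b_1$ and $\vt=(A,-zB)$ give $\vt^T\ph_j=(C\eps)_j/b_1$ and $\vt^T\ph_j=(Cw)_j$, respectively. Hence
\begin{equation}\label{eq:JY-upper}
 J_t\le KR_t,\qquad Y_t\le K(t+k).
\end{equation}
Part (i) of the next lemma is the two-channel relation between the conversion factor and the forward and backward residual energies in fast LS algorithms~\cite{LMF81,CK84}.

\begin{lemma}\label{lem:lattice}
\leavevmode
\begin{enumerate}
\item There is a nondecreasing sequence $\omega_t\ge1$ such that $1+h_t=J_{t+1}Y_{t+1}/\omega_t$.
\item There is a constant $K_1$ such that $1+h_t\le KJ_{t+1}/J_{\lceil t/2\rceil}$ whenever $t\ge K_1\ell_t$.
\item For all $t\ge0$, $R_t\le K\min\{t+k,\ \ell_t+\kappa^2t\}^2J_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $M_t'$ be obtained from $M_t$ by deleting the rows and columns of the oldest output and the oldest input. The ratio $\omega_t\triangleq\det M_t/\det M_t'$ is the determinant of a Schur complement of $M_t$. Schur complements are monotone in the semidefinite order, so $\omega_t$ is nondecreasing, and $\omega_0=1$. Since $M_0=I$ and the initial data vanish, deleting the newest output and input from $M_{t+1}$ also gives $M_t'$. Restoring first the output and then the input yields $\det M_{t+1}=J_{t+1}Y_{t+1}\det M_t'$. Divide by $\det M_t$.

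(ii) If $S(0)=1$ and $T(0)=0$, then $\vt^T\ph_i=y_i+(\vt')^T\ph_{i-1}$ with $\norm{\vt'}\le\norm\vt$. By~\eqref{eq:regressions},
\[
 \vt^T\ph_i=w_i+(\vt'+\theta^o)^T\ph_{i-1}-(Ew)_i.
\]
The minimum over $v\in\R^{2k}$ of $\norm v^2+\sum_{i=1}^{j}(w_i+v^T\ph_{i-1})^2$ equals $\sum_{i\le j}w_i^2-Q_j$. The triangle inequality therefore gives
\begin{equation}\label{eq:Y-lower}
 Y_{j+1}^{1/2}\ge\Big(\sum_{i\le j}w_i^2-Q_j\Big)^{1/2}-\norm{\theta^o}-\kappa\Big(\sum_{i\le j}w_i^2\Big)^{1/2}.
\end{equation}
Let $t\ge K_1\ell_t$ with $K_1$ large. By~\eqref{eq:signal-energy} and Lemma~\ref{lem:ls}(i), $Y_{j+1}\ge ct$ for $t/2\le j<t$. One such $j$ has $h_j\le1$, because $\sum_{j<t}\log(1+h_j)\le K\ell_t$. Thus
\[
 \omega_t\ge\omega_j\ge J_{j+1}Y_{j+1}/2\ge ctJ_{\lceil t/2\rceil},
\]
and (ii) follows from (i) and~\eqref{eq:JY-upper}.

(iii) By (i), $1+h_j\le K(j+k)J_{j+1}$ for every $j$. If $j\ge K_1\ell_j$, then (ii) gives $1+h_j\le KJ_{j+1}$. In all cases $1+h_j\le K\min\{j+k,\ell_j\}J_{j+1}$. Now use $R_t\le1+D_t\max_{j<t}(1+h_j)$ and Lemma~\ref{lem:ls}(i).
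\end{proof}

\section{Information Lower Bounds}\label{sec:information}
Lemma~\ref{lem:lattice}(iii) makes $J_t$ large if the regret becomes large before time $\kappa^{-2}$. This section treats small regret. Put
\[
 n_1\triangleq\lfloor\kappa^{-1/4}\rfloor,\qquad n_0\triangleq\lceil n_1^{1/2}\rceil,
\]
so that $ck\le\log n_0\le\log n_1\le k$.

\subsection{Blocks and noise averages}
For $n\in\mathcal D$ with $n\ge n_0$, set
\[
 \delta\triangleq n^{-1/100},\quad t_0\triangleq0,\quad t_1\triangleq\lceil n^{1/4}\rceil,\quad
 t_{i+1}\triangleq\lceil(1+\delta)t_i\rceil\ \ (i\ge1),\quad\Delta_i\triangleq t_{i+1}-t_i.
\]
Let $q$ be the largest index with $t_q\le\sqrt n$. Block $i$ is the interval $[t_i,t_{i+1})$, $0\le i<q$. We have $c\log n\le q\delta\le K\log n$, $t_1\ge k^8$, and $\delta t_i\le\Delta_i\le2\delta t_i$ for $i\ge1$.

We use the two radii $\rho=0$ and $\rho=1-k^{-1/2}$, and write $k_\rho\triangleq(1-\rho)^{-1}$. The symbol $\int$ denotes integration with respect to the uniform probability measure on $|\zeta|=\rho$, which is the point mass at zero when $\rho=0$. Define
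\[
 \psi_j(\zeta)\triangleq\sum_{l\ge0}\zeta^lw_{j-l},\qquad
 \Sigma_t(\zeta)\triangleq\sum_{j<t}w_{j+1}\sum_{l<k}\zeta^lw_{j-l}.
\]

\begin{lemma}\label{lem:fluctuation}
With probability at least $1-e^{-ck}$, the following holds for both radii and every $n\in\mathcal D$ with $n\ge n_0$. For all $\zeta$ on $|\zeta|=\rho$ outside a set of measure at most $1/k$,
\begin{equation}\label{eq:fluctuation}
 \#\{1\le i<q:\ |\Sigma_{t_i}(\zeta)|^2\ge ck_\rho t_i\}\ge cq.
\end{equation}
\end{lemma}
This lemma concerns the noise alone and is proved in Appendix~\ref{app:probability}. Let $\G_k$ be the intersection of the events in Lemmas~\ref{lem:noise} and~\ref{lem:fluctuation}. Until Section~\ref{sec:law}, all arguments are pathwise on $\G_k$.

\subsection{The lower bounds}
\begin{lemma}\label{lem:information}
Let $n\in\mathcal D$ and $n\ge n_0$.
\begin{enumerate}
\item If $n\le n_1$ and $R_n\le k^6$, then $J_n\ge ck^{3/2}$.
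\item If $R_n\le(\log n)^2$, then, for a constant $c_0\in(0,1]$,
\[
 c_0\log n\le J_n+x_n\log\big(1+J_n/J_{\lceil n^{1/4}\rceil}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\rho=1-k^{-1/2}$ and $\beta=1$ in case (i). Take $\rho=0$ and $\beta=J_{t_1}$ in case (ii). Power series are evaluated at a point $\zeta$ with $|\zeta|=\rho$. In this proof, $\tO(X)$ denotes a quantity bounded by $K(\log n)^KX$. The symbol $o(X)$ denotes a quantity whose ratio to $X$ tends to zero as $k\to\infty$, uniformly in $n$, $\zeta$, the block and the sample path.

In both cases $k$, $R_n$, $x_n$, $\log\det M_n$ and $\max_{j\le n}|\psi_j|$ are $\tO(1)$. By Lemma~\ref{lem:ls}(ii) and $\norm\theta_{M_t}^2\le KR_t$,
\begin{equation}\label{eq:small-norms}
 \norm\vt+\sqrt t\,\norm{N_\vt}_2=\tO(\norm\vt_{M_t}),\qquad\norm{\thh_t}_{M_t}=\tO(1),\qquad t_1\le t\le n.
\end{equation}
For a real sequence $f$, put $\langle f\rangle_i\triangleq(\sigma^2\Delta_i)^{-1}\sum_{t_i\le j<t_{i+1}}f_j\psi_j$. Define the functions of $\zeta$
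\[
 \gamma_i\triangleq\langle\eps\rangle_i,\quad
 \bar\gamma_i\triangleq\frac1{t_i}\sum_{l<i}\Delta_l\gamma_l,\quad
 \nu_i\triangleq\sum_{l<i}\Delta_l|\gamma_l-\bar\gamma_i|^2,\quad
 \mu\triangleq\sum_{l<q}\Delta_l|\gamma_l|^2.
\]
The update formula for a weighted variance gives
\begin{equation}\label{eq:variance-update}
 \nu_{i+1}-\nu_i=\frac{t_i\Delta_i}{t_{i+1}}|\gamma_i-\bar\gamma_i|^2\ge\frac{\Delta_i}2|\gamma_i-\bar\gamma_i|^2\quad(i\ge1),\qquad\nu_q\le\mu.
\end{equation}

\emph{Step 1: the information matrix.}
For $t\le n$ and $l\ge1$,
\[
 \sum_{j<t}\eps_{j-l}\psi_j=\zeta^l\sum_{j<t}\eps_j\psi_j+\tO(l).
\]
Indeed, write $\psi_j=\zeta^l\psi_{j-l}+\sum_{i<l}\zeta^iw_{j-i}$. Each sum $\sum_{j<t}\eps_{j-l}w_{j-i}$ with $i<l$ is $\tO(1)$ by~\eqref{eq:G2}, and so is each of the at most $l$ boundary terms $\eps_j\psi_j$. Apply this to the first term in~\eqref{eq:decomposition}. Apply~\eqref{eq:covariance} with $H'=1/(1-\zeta z)$ to the second. By~\eqref{eq:filter-norms} and~\eqref{eq:small-norms},
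\begin{equation}\label{eq:transform}
 \sum_{j<t}(\vt^T\ph_j)\psi_j=W_\vt\sum_{j<t}\eps_j\psi_j+\sigma^2tN_\vt+\tO(\norm\vt_{M_t}),\qquad t_1\le t\le n.
\end{equation}
Taking differences gives
\begin{equation}\label{eq:block-transform}
 \langle\vt^T\ph\rangle_i=W_\vt\gamma_i+N_\vt+\tO\big(\norm\vt_{M_{t_{i+1}}}/\Delta_i\big),\qquad0\le i<q.
\end{equation}

With $j$ ranging over block $i$, Parseval's identity gives
\[
 \int\Big|\sum_jf_j\psi_j\Big|^2=\sum_{l\ge0}\rho^{2l}\Big(\sum_jf_jw_{j-l}\Big)^2=\sup_H\Big(\sum_jf_j(Hw)_j\Big)^2,
\]
where $H=\sum_la_l\rho^lz^l$ with real $a_l$ and $\sum_la_l^2=1$. Such $H$ have $\norm H_2\le1$ and $\norm H_*=\tO(1)$. By~\eqref{eq:covariance}, $\sum_j(Hw)_j^2\le\sigma^2\Delta_i+\tO(t_{i+1}^{1/2})\le2\sigma^2\Delta_i$. Hence $\Delta_i\int|\langle f\rangle_i|^2\le K\sum_jf_j^2$. Take $f_j=\vt^T\ph_j$, sum over blocks, and use~\eqref{eq:block-transform} with $\sum_{l<q}\Delta_l^{-1}\le n^{-1/5}$. This yields
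\begin{equation}\label{eq:bessel}
 \int|W_\vt|^2\nu_i\le\int\sum_{l<i}\Delta_l|W_\vt\gamma_l+N_\vt|^2\le K\norm\vt_{M_{t_i}}^2,\qquad1\le i\le q.
\end{equation}
The first inequality holds because centering minimizes a weighted sum of squares.

Let $\vt$ attain the minimum that defines $J_n$. Then $t_q\int|N_\vt|^2=\tO(J_n/\sqrt n)$ by~\eqref{eq:small-norms}, and $\int|W_\vt|^2\le KJ_n$ by~\eqref{eq:filter-norms}. The second inequality in~\eqref{eq:bessel}, with $i=q$, therefore gives $\int|W_\vt|^2(1+\mu)\le KJ_n$. The function $W_\vt$ is analytic in the unit disc and $W_\vt(0)=1/b_1$, so $\int\log|W_\vt|\ge-\log|b_1|$. By Jensen's inequality,
\begin{equation}\label{eq:szego}
 \exp\int\log(1+\mu)\le KJ_n.
\end{equation}

\emph{Step 2: the control equation.}
Call a block $i\ge1$ regular if $\log(\det M_{t_{i+1}}/\det M_{t_i})\le\delta^{9/10}$. The number of other blocks is $\tO(\delta^{-9/10})=o(q)$. Fix a regular block, and write $t=t_i$ and $t'=t_{i+1}$. Since $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$,
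\[
 \sum_{t\le j<t'}h_j\le\sum_{t\le j<t'}\ph_j^TP_t\ph_j\le2\delta^{9/10},\qquad M_{t'}\preceq2M_t.
\]
Put $f_j\triangleq\eps_j-\thh_t^T\ph_j$. Then $\sum_{j<t'}f_j^2=\tO(1)$ by~\eqref{eq:small-norms}. For $t\le j<t'$, the normal equations give
\[
 M_j(\thh_j-\thh_t)=\sum_{t\le l<j}\ph_l(w_{l+1}+f_l).
\]
Use $P_j\preceq P_t$, then~\eqref{eq:G4} for the noise and the Cauchy--Schwarz inequality for $f$. We obtain $\norm{\thh_j-\thh_t}_{M_j}^2=\tO(\delta^{9/10})$. By~\eqref{eq:ce}, $\thh_t^T\ph_j=(\thh_t-\thh_j)^T\ph_j$, so
\[
 \sum_{t\le j<t'}(\thh_t^T\ph_j)^2\le\sum_{t\le j<t'}h_j\norm{\thh_j-\thh_t}_{M_j}^2=\tO(\delta^{9/5}).
\]
Consequently $\langle\thh_t^T\ph\rangle_i=\tO(\delta^{9/10}\Delta_i^{-1/2})=\tO(\delta^{2/5}t^{-1/2})$. Also $\tO(1/\Delta_i)=o(t^{-1/2})$. Thus~\eqref{eq:block-transform} gives
\begin{equation}\label{eq:scalar-control}
 W_{\thh_t}\gamma_i+N_{\thh_t}=o(t^{-1/2}).
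\end{equation}

\emph{Step 3: the normal equation.}
With the same $t$ and $f_j$, the normal equation reads
\[
 \sum_{j<t}\ph_j(w_{j+1}+f_j)=\thh_t-\thh_0.
\]
Combine its $k$ output coordinates with weights $\zeta^l$ and substitute $y_{j-l}=w_{j-l}+\eps_{j-l-1}$. The right side is $\tO(1)$. So are the terms containing $\eps_{j-l-1}$, by~\eqref{eq:G2} and the Cauchy--Schwarz inequality. Hence
\[
 \Sigma_t+\sum_{j<t}f_j(\psi_j-\zeta^k\psi_{j-k})=\tO(1).
\]
The term containing $\zeta^k$ is $\tO(\rho^k\sqrt t)$. It vanishes in case (ii). In case (i) it is $o(\sqrt t)$, because $\rho^k\le e^{-\sqrt k}$ and $\log n\le k$. By~\eqref{eq:transform},
\[
 \frac{\Sigma_t}{\sigma^2t}+\bar\gamma_i-W_{\thh_t}\bar\gamma_i-N_{\thh_t}=o(t^{-1/2}).
\]
Add~\eqref{eq:scalar-control}, and write $W_{\thh_t}=1-E+U_i$ with $U_i\triangleq W_{\thh_{t_i}-\theta}$. On every regular block we obtain the scalar relation
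\begin{equation}\label{eq:scalar}
 \frac{\Sigma_{t_i}}{\sigma^2t_i}+\gamma_i+(U_i-E)(\gamma_i-\bar\gamma_i)=o(t_i^{-1/2}).
\end{equation}

\emph{Step 4: summation.}
Define $v\triangleq q^{-1}\sum_{i\text{ regular}}|U_i|^2(\beta+\nu_{i+1})$. On a regular block, \eqref{eq:bessel} and $M_{t_{i+1}}\preceq2M_{t_i}$ give $\int|U_i|^2\nu_{i+1}\le KV_{t_i}$. Also $\beta\int|U_i|^2\le KV_{t_i}$, by~\eqref{eq:filter-norms} in case (i) and by~\eqref{eq:gain-error} in case (ii). Hence
\begin{equation}\label{eq:v-bound}
 \int v\le Kx_n.
\end{equation}
Let $\zeta$ satisfy~\eqref{eq:fluctuation}. Multiply~\eqref{eq:scalar} by $\sqrt{\Delta_i}$ and use~\eqref{eq:variance-update}. For at least $cq$ regular blocks,
\[
 c\sqrt{k_\rho\delta}\le\sqrt{\Delta_i}\,|\gamma_i|+(1+|U_i|)\sqrt{\nu_{i+1}-\nu_i}.
\]
Sum over these blocks, and apply the Cauchy--Schwarz inequality together with
\[
 \sum_{1\le i<q}\frac{\nu_{i+1}-\nu_i}{\beta+\nu_{i+1}}\le\log(1+\mu/\beta).
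\]
The result is $cq\sqrt{k_\rho\delta}\le2\sqrt{q\mu}+\sqrt{qv\log(1+\mu/\beta)}$. Since $q\delta\ge c\log n$,
\begin{equation}\label{eq:pointwise}
 ck_\rho\log n\le\mu+v\log(1+\mu/\beta).
\end{equation}

In case (ii), \eqref{eq:pointwise} holds at $\zeta=0$, where $\mu\le KJ_n$ by~\eqref{eq:szego} and $v\le Kx_n$ by~\eqref{eq:v-bound}. This proves (ii).

In case (i), denote the left side of~\eqref{eq:pointwise} by $2\Theta$. Then $ck^{3/2}\le\Theta\le Kk^{3/2}$ and $x_n\le Kk\log k$. Wherever~\eqref{eq:pointwise} holds and $\mu<\Theta$, we have $v\ge\Theta/\log(1+\Theta)$. By~\eqref{eq:v-bound} and Markov's inequality, the set $\{\mu<\Theta\}$ has measure at most $1/k+Kk^{-1/2}(\log k)^2$. Therefore $\int\log(1+\mu)\ge\log\Theta-1$, and~\eqref{eq:szego} proves (i).
\end{proof}

\section{Stability, Optimality and Self-Tuning}\label{sec:stability}
Call a time $m\in\mathcal D$ with $m\ge2n_0$ \emph{informative} if
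\begin{equation}\label{eq:informative}
 \ell_m^2\le m\le e^{kR_m},\qquad J_{m/2}\ge\kappa R_m+k^{5/4}\log(kR_m).
\end{equation}
At such a time the gain information dominates the error energy $x_m$. We show that an informative time exists, however large the transient is, and that this dominance persists.

\subsection{The transient}
\begin{lemma}\label{lem:entrance}
On $\G_k$ there is an informative time.
\end{lemma}
\begin{proof}
Write $n=n_1$.

\emph{Case 1: $R_n\le n^{60}$.} For $t\le n$ we have $\ell_t\le Kk^2$ and $\kappa^2t\le1$. Thus $R_t\le Kk^4J_t$ by Lemma~\ref{lem:lattice}(iii). The interval $[2n_0,n]$ contains at least $c\log n$ elements of $\mathcal D$, so one of them, $m$, satisfies $R_m\le KR_{m/2}$. The first condition in~\eqref{eq:informative} holds because $e^{ck}\le m\le e^k$. If $R_m\le k^6$, then $J_{m/2}\ge ck^{3/2}$ by Lemma~\ref{lem:information}(i). If $R_m>k^6$, we use $J_{m/2}\ge cR_m/k^4$. In either case the second condition holds for large $k$.

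\emph{Case 2: $R_n>n^{60}$.} By Lemmas~\ref{lem:ls}(i) and~\ref{lem:lattice}(iii),
\begin{equation}\label{eq:crude}
 V_t^o\le Kn,\qquad R_t\le n^3J_t,\qquad t\le3n.
\end{equation}
For $n\le t\le3n$, it follows that $\norm{\thh_t}^2\le Kn$ and, by~\eqref{eq:gain-error}, that $|\bhat_{1,t}|\ge|b_1|/2$. Then~\eqref{eq:ce} and~\eqref{eq:signal-energy} give $\norm{\ph_t}^2\le KnR_t$. Since $\eps_t=\theta^T\ph_t+(E\eps)_t$, we get $R_{t+1}\le n^2R_t$. In particular,
\[
 \log R_{n+16k^2}\le\log R_n+32k^2\log n<2^k\log R_n.
\]
Hence there is $\tau=n+16kj$ with $0\le j<k$ such that, for $\tau'\triangleq\tau+16k$,
\[
 n^{60}<X\triangleq R_{\tau'}\le R_\tau^2.
\]
By Lemma~\ref{lem:ls}(i), $\det M_{\tau'}\le(KX)^{2k}$, so some $t\in[\tau,\tau')$ has $1+h_t\le(KX)^{1/8}$. Lemma~\ref{lem:lattice}(i) and~\eqref{eq:crude} give
\[
 \omega_{\tau'}\ge\omega_t\ge\frac{J_\tau}{1+h_t}\ge\frac{X^{1/2}}{n^3(KX)^{1/8}}\ge X^{1/4}.
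\]
Choose $m\in\mathcal D$ with $X^{1/10}\le m<2X^{1/10}$. Then $m/2\ge\tau'$. For $\tau'\le t<m$, Lemma~\ref{lem:lattice}(i) and~\eqref{eq:JY-upper} give $1+h_t\le KmR_mX^{-1/4}$. Since $D_m\le Km$,
\[
 R_m-X\le Km^2X^{-1/4}R_m\le R_m/2.
\]
Thus $X\le R_m\le2X$. It follows that $m\le R_m$ and $\ell_m\le Kk\log m\le\sqrt m$. Finally, $J_{m/2}\ge J_{\tau'}\ge R_m/(2n^3)$. This is at least $2\kappa R_m$ because $n\le\kappa^{-1/4}$, and at least $R_m^{9/10}\ge2k^{5/4}\log(kR_m)$ because $R_m>n^{60}$. So $m$ is informative.
\end{proof}

\subsection{Persistence}
\begin{lemma}\label{lem:persistence}
On $\G_k$, let $m$ be informative. Then $R_n\le K(R_m+k\log n)$ for all $n\ge m$, and $J_n\ge c\log n$ for all sufficiently large $n$.
\end{lemma}
\begin{proof}
We argue by induction on $n\ge m$ with the hypothesis
\begin{equation}\label{eq:hypothesis}
 R_t\le k(R_m+k\log t),\qquad m\le t\le n.
\end{equation}
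It holds for $n=m$. We shall deduce $R_{n+1}\le K(R_m+k\log n)$, which closes the induction once $k\ge K$.

For $m\le t\le n$, \eqref{eq:hypothesis} gives $\ell_t\le K(\ell_m+k\log t)\le K\sqrt t$, so Lemma~\ref{lem:lattice}(ii) applies. It also gives
\[
 x_t\le K\big(k\log(kR_m)+\kappa^2kR_m+k\log\log t+\kappa^2k^2\log t\big).
\]
Put $t_*\triangleq\exp(k^4R_m)$. By~\eqref{eq:informative},
\begin{align}
 x_t&\le Kk^{-1/4}J_{m/2},&&m\le t\le\min\{n,t_*^2\},\label{eq:x-early}\\
 x_t&\le k^{-2}\log t,\quad R_t\le(\log t)^2,&&t_*\le t\le n.\label{eq:x-late}
\end{align}

We claim that
\begin{equation}\label{eq:J-late}
 J_t\ge\tfrac12c_0\log t,\qquad t\in\mathcal D\cap[t_*,n].
\end{equation}
Suppose that this holds for the smaller elements of the set, and let $a=\lceil t^{1/4}\rceil$. If $a\ge2t_*$, then $J_a\ge\frac12c_0\log(a/2)$. If $a<2t_*$, then $\log t\le8k^4R_m$, while $a\ge t_*^{1/4}\ge m$ gives $J_a\ge\kappa R_m$. In both cases $J_a\ge\kappa^2\log t$. We may assume $J_t\le\log t$. Lemma~\ref{lem:information}(ii) and~\eqref{eq:x-late} then give
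\[
 c_0\log t\le J_t+k^{-2}\log(1+\kappa^{-2})\log t\le J_t+Kk^{-1}\log t,
\]
which proves~\eqref{eq:J-late}.

For $s\in\mathcal D\cap[m,n]$, let $s'\triangleq\min\{2s,n+1\}$. Use~\eqref{eq:x-early} if $s/2<t_*$, and \eqref{eq:x-late}--\eqref{eq:J-late} otherwise. With Lemma~\ref{lem:ls}(iii), we obtain
\[
 D_{s'}-D_s\le Kx_{s'-1}\le Kk^{-1/4}J_{s/2}.
\]
By Lemma~\ref{lem:lattice}(ii), $1+h_t\le KJ_{s'}/J_{s/2}$ for $s\le t<s'$. Therefore
\begin{align*}
 R_{n+1}-R_m&\le K\sum_s(D_{s'}-D_s)\Big(1+\frac{J_{s'}-J_{s/2}}{J_{s/2}}\Big)\\
 &\le KD_{n+1}+Kk^{-1/4}\sum_s(J_{s'}-J_{s/2}).
\end{align*}
The last sum is at most $2J_{n+1}\le KR_{n+1}$. By Lemma~\ref{lem:ls}(i) and $\ell_n\le k\log(2n)+kR_n/n$,
\[
 D_{n+1}\le Kk\log n+K(k/n+\kappa^2)R_n.
\]
For large $k$, the terms containing $R_n$ and $R_{n+1}$ can be absorbed on the left. This closes the induction. The bound on $J_n$ follows from~\eqref{eq:J-late} and monotonicity.
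\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Lemmas~\ref{lem:noise} and~\ref{lem:fluctuation} give $\Prob(\G_k)\ge1-e^{-ck}$. By Lemmas~\ref{lem:entrance}, \ref{lem:persistence} and~\ref{lem:ls}(ii), on $\G_k$ and for all sufficiently large $n$,
\begin{equation}\label{eq:final}
 R_n\le Kk\log n,\qquad J_n\ge c\log n,\qquad V_n+x_n\le K\kappa^2k\log n.
\end{equation}
Stability follows from~\eqref{eq:signal-energy}. Optimality follows from $y_{j+1}=w_{j+1}+\eps_j$ and~\eqref{eq:G1}.

Since $\norm{\thh_n}_{M_n}^2\le2V_n+KR_n=O(\log n)$, \eqref{eq:matrix-comparison} gives
\begin{equation}\label{eq:N-small}
 \norm{\thh_n}^2=O(\log n),\qquad\norm{N_{\thh_n}}_2=O(n^{-1/2}\log n).
\end{equation}
By~\eqref{eq:gain-error} and~\eqref{eq:final}, $|\widehat T_n(0)|\ge|b_1|/2$ eventually. Thus $[1/\widehat T_n]_i=O((\log n)^{i/2})$. Now~\eqref{eq:tuning} follows from $\widehat S_n/\widehat T_n-G/B=N_{\thh_n}/\widehat T_n$.
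\end{proof}

\section{Logarithm Law and Identification}\label{sec:law}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
If $d_{j+1}$ are martingale differences with bounded conditional variances and $g_j$ is $\F_j$-measurable, then $\sum_{j<n}g_jd_{j+1}=o(\sum_{j<n}g_j^2)+O(1)$ almost surely~\cite[Lemma~2]{LW82}. Sum~\eqref{eq:energy} with $\vt=\theta$, apply this result to $w_{j+1}$ and to $w_{j+1}^2-\sigma^2$, and remove the exceptional null set from $\G_k$. By~\eqref{eq:model-error} and~\eqref{eq:final},
\begin{equation}\label{eq:D-law}
 \limsup_{n\to\infty}\frac1{\log n}\Big|D_n-\sigma^2\sum_{t<n}\frac{h_t}{1+h_t}\Big|\le K\kappa^2k.
\end{equation}
By~\eqref{eq:matrix-comparison} and $\operatorname{rank}\Omega=k+r$,
\begin{equation}\label{eq:det-law}
 \sum_{t<n}\log(1+h_t)=\log\det M_n=(k+r)\log n+O(\log\log n).
\end{equation}

Next, $Y_t/t\to\sigma^2$. The upper bound comes from the choice $(S,T)=(1,0)$. For the lower bound, repeat the proof of~\eqref{eq:Y-lower} with $y_i=w_i+\eps_{i-1}$ to get
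\[
 Y_{t+1}^{1/2}\ge\Big(\sum_{i\le t}w_i^2-Q_t\Big)^{1/2}-R_t^{1/2}.
\]
Fix $0<\eta<1/2$. By~\eqref{eq:det-law}, for every large $t$ there is $j\in[(1-\eta)t,t]$ with $h_j\le\eta$. Since $\omega_t\ge\omega_j$, Lemma~\ref{lem:lattice}(i) gives, for all large $s\in\mathcal D$,
\begin{equation}\label{eq:sharp-leverage}
 1+h_t\le(1+K\eta)J_{2s}/J_{s/2},\qquad s\le t<2s.
\end{equation}
As $J_n=O(\log n)$, only $O(\log\log n)$ of the dyadic times $s\le n$ have $J_{2s}>(1+\eta)J_{s/2}$. By Lemma~\ref{lem:ls}(iii), the corresponding intervals $[s,2s)$ contribute $O((\log\log n)^2)$ to~\eqref{eq:det-law}. On the other intervals, $h_t\le K\eta$ for large $s$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:leverage-law}
 \sum_{t<n}\frac{h_t}{1+h_t}=(k+r+o(1))\log n.
\end{equation}

Finally, $R_n-D_n=1+\sum_{t<n}h_t(D_{t+1}-D_t)$. By Lemma~\ref{lem:ls}(iii) and~\eqref{eq:final}, $D_{2s}-D_s\le K\kappa^2kJ_{s/2}$ for large $s\in\mathcal D$. By~\eqref{eq:sharp-leverage}, $h_t\le K\eta+K(J_{2s}-J_{s/2})/J_{s/2}$ on $[s,2s)$. Hence
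\[
 0\le R_n-D_n\le K\eta D_n+K\kappa^2kJ_{2n}+O(1)\le K(\eta k+\kappa^2k^2)\log n+O(1).
\]
Combine this with~\eqref{eq:D-law} and~\eqref{eq:leverage-law}, and let $\eta\to0$. The limit superior in the theorem is at most $K\kappa^2k^2\le e^{-ck}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identification}]
Write $\thh_n-\theta=(\widetilde S,\widetilde T)$, $\alpha\triangleq\widetilde T/B=\sum_i\alpha_iz^i$ and $N\triangleq N_{\thh_n}$. Since $N_\theta=0$,
\begin{equation}\label{eq:error-pair}
 (\widetilde S,\widetilde T)=(N+\alpha G,\ \alpha B).
\end{equation}
Fix $0\le i\le\sqrt k$. Let $\alpha^{<i}$ and $N^{<i}$ consist of the terms of degree less than $i$, and put
\[
 \vt\triangleq(\widetilde S-N^{<i}-\alpha^{<i}G,\ \widetilde T-\alpha^{<i}B).
\]
Both components are divisible by $z^i$, and the coefficient of $z^i$ in the second is $b_1\alpha_i$. Dividing by $z^i$ shifts time by $i$, so $\norm\vt_{M_t}^2\ge b_1^2\alpha_i^2J_{t-i}$.

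Take $t=\lfloor\sqrt n\rfloor$. By~\eqref{eq:N-small} and stability, $\norm{(N^{<i},0)}_{M_t}=o(1)$. By~\eqref{eq:predictor}, $\norm{z^j(G,B)}_{M_t}^2\le KR_n$ for $j<i$. Therefore
\[
 |b_1\alpha_i|J_{t-i}^{1/2}\le V_n^{1/2}+KR_n^{1/2}\sum_{j<i}|\alpha_j|+o(1).
\]
By~\eqref{eq:final}, $|\alpha_i|\le K\sqrt k\,(\kappa+\sum_{j<i}|\alpha_j|)$ for all large $n$. Induction on $i$ yields
\[
 \sum_{j\le\sqrt k}|\alpha_j|\le(1+K\sqrt k)^{1+\sqrt k}\kappa\le e^{-ck}.
\]
The coefficients of $\theta=(FG,FB)$ agree with those of $(G/C,B/C)$ up to degree $\sqrt k$. The theorem follows from~\eqref{eq:error-pair} and~\eqref{eq:N-small}, after decreasing $c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For minimum-phase ARMAX plants with unit delay, stable noise polynomial and sub-Gaussian innovations, additional lags can replace the positive real condition in the theory of the LS self-tuning regulator. If the recursion is well defined and its fixed order $k$ is large enough, it is stable and exactly optimal, with logarithmic regret, outside an event of probability $e^{-ck}$. No safeguard on the gain estimate is used, since both bursts and small control errors generate information about the gain. Whether the probability of failure is zero at a fixed large order remains open.

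\appendix
\section{Probability Estimates}\label{app:probability}
We use the self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite[Theorem~1]{APS11}. Let $g_j$ be $\F_j$-measurable vectors, let $\Lambda\succ0$ be deterministic, and put $\Lambda_t\triangleq\Lambda+\sum_{j<t}g_jg_j^T$. Under Assumption~\ref{ass:noise}, for each $\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:self-normalized}
 \Big\|\sum_{j<t}g_jw_{j+1}\Big\|_{\Lambda_t^{-1}}^2\le\bar\sigma^2\Big(2\xi+\log\frac{\det\Lambda_t}{\det\Lambda}\Big)\qquad\text{for all }t\ge0.
\end{equation}
Assumption~\ref{ass:noise} also implies $\E[e^{\lambda(w_{j+1}^2-\sigma^2)}\mid\F_j]\le e^{K\lambda^2}$ for $|\lambda|\le c$. Let $g_j\in\R$ and $g_j'\in[0,1]$ be $\F_j$-measurable. By the maximal inequality for the associated exponential supermartingales, with probability at least $1-2e^{-\xi}$, for all $t$,
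\begin{equation}\label{eq:linear}
 2\sum_{j<t}g_jw_{j+1}\le\frac18\sum_{j<t}g_j^2+K\xi,\qquad
 \sum_{j<t}g_j'w_{j+1}^2\le K\Big(\sum_{j<t}g_j'+\xi\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\xi_i\triangleq k+2\log(i+2)$, so that $\sum_{i\ge0}e^{-\xi_i}\le e^{-k}$. The bound on $w_t^2$ and the case $i=0$ of~\eqref{eq:G1} follow from the sub-Gaussian tail bound and Bernstein's inequality at level $\xi_t$. For the other cases of~\eqref{eq:G1}, and for~\eqref{eq:G2}, use~\eqref{eq:self-normalized} with $\Lambda=1$, $\xi=\xi_i$ and $g_j=w_{j+1-i}$ or $g_j=\eps_{j-i}$. The sums vanish for $i>t$, and $\xi_i\le KL_t$ otherwise.

For~\eqref{eq:G3}, take $g_j=\ph_j$, $\Lambda=I+\lambda\Omega$ and $\xi=\xi_i$, where $\lambda$ is the $i$th element of $\mathcal D$. For~\eqref{eq:G4}, fix $t$ and take $\Lambda=1$ and $\xi=\xi_t$. Let $g_j$ be one coordinate of $\sqrt t\,P_t^{1/2}\ph_j\mathbf 1_{\{j\ge t\}}$. Add the resulting $2k$ inequalities for the squared sums and divide by $t$.

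For~\eqref{eq:G5}, let $s$ be the $i$th element of $\mathcal D$ and sum~\eqref{eq:energy} over $[s,t)$. Apply~\eqref{eq:linear} with $\xi=\xi_i$ and
\[
 g_j=\Big(e_j-\frac{\eps_j}{1+h_j}\Big)\mathbf 1_{\{j\ge s\}},\qquad g_j'=\frac{h_j}{1+h_j}\mathbf 1_{\{j\ge s\}}.
\]
Since $g_j^2\le2e_j^2+2\eps_j^2/(1+h_j)$, the resulting multiple of $D_t-D_s$ can be absorbed on the left. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluctuation}]
Fix $n$, $\rho$ and $\zeta$, and put $g_j\triangleq\sum_{l<k}\zeta^lw_{j-l}$. Let $t\ge2k$ and $t'\ge2t$. In this proof $\norm\cdot_{L^p}$ is the norm conditional on $\F_t$. For $j\ge t$, $g_j$ is the sum of an $\F_t$-measurable term and a centered martingale sum with deterministic coefficients. The inequalities of Burkholder~\cite[Theorem~2.10]{HH80} and Minkowski give $\norm{g_j}_{L^4}\le K\norm{g_j}_{L^2}$. A second application gives
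\[
 \norm{\Sigma_{t'}}_{L^4}^2\le2|\Sigma_t|^2+K\sum_{t\le j<t'}\norm{g_j}_{L^2}^2\le K\norm{\Sigma_{t'}}_{L^2}^2.
\]
For $j\ge t+k$ we have $\norm{g_j}_{L^2}^2=\sigma^2\sum_{l<k}\rho^{2l}\ge ck_\rho$. Hence $\norm{\Sigma_{t'}}_{L^2}^2\ge ck_\rho t'$, and the Paley--Zygmund inequality yields
\[
 \Prob\{|\Sigma_{t'}|^2\ge ck_\rho t'\mid\F_t\}\ge c.
\]

Split $\{1,\ldots,q-1\}$ into residue classes modulo $\lceil1/\delta\rceil$. Each class has between $c\log n$ and $K\log n$ elements, and consecutive times $t_i$ in a class differ by a factor of at least two. By the Azuma--Hoeffding inequality, with probability at least $1-n^{-c}$ a fixed positive fraction of a given class satisfies $|\Sigma_{t_i}|^2\ge ck_\rho t_i$. By Markov's inequality, this happens for at least half of the classes with probability at least $1-2n^{-c}$. In that case~\eqref{eq:fluctuation} holds at $\zeta$.

By Fubini's theorem and Markov's inequality, the set of $\zeta$ at which~\eqref{eq:fluctuation} fails has measure greater than $1/k$ with probability at most $2kn^{-c}$. The sum of these probabilities over both radii and over $n\in\mathcal D$, $n\ge n_0$, is at most $Kkn_0^{-c}$, which is exponentially small in $k$.
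\end{proof}

\section{Nonzero Initial States}\label{app:initial}
Suppose that the plant starts from a fixed state and that the regulator starts with empty memory, so that entries of $\ph_n$ with time index at most zero are replaced by zero. The signals, extended by zero, then satisfy~\eqref{eq:plant} with an additional deterministic term of finite support. Since $1/C$ is stable, this amounts to replacing $w_n$ by $w_n'\triangleq w_n+\iota_n$, where $\iota_n$ is deterministic, decays exponentially and vanishes for $n\le0$. All algebraic identities hold with $w'$ and $\eps_n'\triangleq y_{n+1}-w'_{n+1}$, and $\eps'_n$ is $\F_n$-measurable.

The probability estimates also persist, with constants that now depend on the initial state. Replacing $w$ by $w'$ changes the norm on the left of~\eqref{eq:self-normalized} by at most $\norm\iota_2$. In~\eqref{eq:linear}, use $2\sum_jg_j\iota_{j+1}\le\frac18\sum_jg_j^2+K$ and $(w_j')^2\le2w_j^2+2\iota_j^2$. The resulting factor $1/4$ still permits the absorption in the proof of~\eqref{eq:G5}. The sums in~\eqref{eq:G1} change by at most $K\sqrt{t+k}$. The sum $\Sigma_t$ changes by at most $Kk\sqrt{L_t}$, which is negligible in~\eqref{eq:fluctuation}. Finally, $R_n^{1/2}$ changes by $O(1)$, and the noise sums leading to~\eqref{eq:D-law} change by $O(\sqrt{\log n})$. Hence all results of Section~\ref{sec:main} hold for every fixed initial state.

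\begin{thebibliography}{99}
\bibitem{APS11} Y. Abbasi-Yadkori, D. P\'al and Cs. Szepesv\'ari, Improved algorithms for linear stochastic bandits, \emph{Advances in Neural Information Processing Systems} 24 (2011).
\bibitem{AW73} K. J. {\AA}str{\"o}m and B. Wittenmark, On self tuning regulators, \emph{Automatica} 9 (1973), 185--199.
\bibitem{AW95} K. J. {\AA}str{\"o}m and B. Wittenmark, \emph{Adaptive Control}, 2nd ed., Addison-Wesley, 1995.
\bibitem{BKW85} A. Becker, P. R. Kumar and C. Z. Wei, Adaptive control with the stochastic approximation algorithm: geometry and convergence, \emph{IEEE Trans. Automat. Control} 30 (1985), 330--338.
\bibitem{CK84} J. M. Cioffi and T. Kailath, Fast, recursive-least-squares transversal filters for adaptive filtering, \emph{IEEE Trans. Acoust. Speech Signal Process.} 32 (1984), 304--337.
\bibitem{GRC81} G. C. Goodwin, P. J. Ramadge and P. E. Caines, Discrete time stochastic adaptive control, \emph{SIAM J. Control Optim.} 19 (1981), 829--853.
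\bibitem{Guo95} L. Guo, Convergence and logarithm laws of self-tuning regulators, \emph{Automatica} 31 (1995), 435--450.
\bibitem{GC91} L. Guo and H.-F. Chen, The {\AA}str{\"o}m--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, \emph{IEEE Trans. Automat. Control} 36 (1991), 802--812.
\bibitem{GH89} L. Guo and D. Huang, Least-squares identification for ARMAX models without the positive real condition, \emph{IEEE Trans. Automat. Control} 34 (1989), 1094--1098.
\bibitem{HH80} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{Kumar90} P. R. Kumar, Convergence of adaptive control schemes using least-squares parameter estimates, \emph{IEEE Trans. Automat. Control} 35 (1990), 416--424.
\bibitem{LW82} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.} 10 (1982), 154--166.
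\bibitem{Lale20} S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar, Adaptive control and regret minimization in linear quadratic Gaussian (LQG) setting, arXiv:2003.05999, 2020.
\bibitem{LMF81} D. T. L. Lee, M. Morf and B. Friedlander, Recursive least squares ladder estimation algorithms, \emph{IEEE Trans. Acoust. Speech Signal Process.} 29 (1981), 627--641.
\bibitem{Liu26} Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831, 2026.
\bibitem{Ljung77} L. Ljung, On positive real transfer functions and the convergence of some recursive schemes, \emph{IEEE Trans. Automat. Control} 22 (1977), 539--551.
\bibitem{LSG75} L. Ljung, T. S{\"o}derstr{\"o}m and I. Gustavsson, Counterexamples to general convergence of a commonly used recursive identification method, \emph{IEEE Trans. Automat. Control} 20 (1975), 643--652.
\bibitem{Moore82} J. B. Moore, Side-stepping the positive real restriction for stochastic adaptive schemes, \emph{Ricerche di Automatica} (1982).
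\bibitem{PLK89} L. Praly, S.-F. Lin and P. R. Kumar, A robust adaptive minimum variance controller, \emph{SIAM J. Control Optim.} 27 (1989), 235--266.
\bibitem{SF82} S. Shah and G. F. Franklin, On satisfying strict positive real condition for convergence by overparameterization, \emph{IEEE Trans. Automat. Control} 27 (1982), 715--716.
\end{thebibliography}
\end{document}
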